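# A Short Proof of the PC-MLP Guarantee for Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PC-MLP (Song & Sun, 2021) is a model-based algorithm that explores using a policy cover, a reward bonus and an ordinary planning oracle. Its main guarantee is polynomial sample complexity in Kernelized Nonlinear Regulators (KNRs) and in linear Markov Decision Processes (MDPs). We give one short, self-contained proof for both models. With a small bonus, every round with an accurate model either finds a near-optimal policy or doubles the determinant of the cover's covariance matrix. Inaccurate rounds cannot undo this progress, so each model only has to be accurate with probability one half. This removes the high-probability learning theorems and the regret analysis from the proof. It also reduces the dependence on horizon and accuracy from $H^{18}/\epsilon^6$ to $H^{12}/\epsilon^4$, and the number of planning calls to $\widetilde O(d)$.

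## 1 Introduction

A common approach to model-based Reinforcement Learning (RL) is to fit a model, plan in it, and collect more data with the resulting policy. Song & Sun (2021) showed that this loop explores efficiently if the model is fitted on data from all past policies and the planner receives an elliptical reward bonus. Their algorithm, PC-MLP, handles both KNRs and linear MDPs without optimizing over a confidence set of models.

Their proof bounds the cumulative regret of the planned policies on the event that every fitted model is accurate. To obtain this event, it imports high-probability theorems for maximum likelihood estimation (MLE) and for stochastic gradient descent (SGD). However, the theorem asks for only one good policy, and the algorithm refits its model on fresh data in every round. A failed fit therefore wastes one round and does no further harm.

We make two contributions. First, we use this observation to give a simpler proof of the full guarantee.

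| Step | Song & Sun (2021) | This paper |
|---|---|---|
| Fitting a KNR | Gaussian truncation and an imported high-probability SGD theorem | Expanding one square in expectation |
| Fitting a linear MDP | An imported MLE theorem | Markov's inequality |
| Optimism | One induction for each model | One simulation inequality for both |
| Progress | Two regret bounds and a summed elliptical potential | Counting doublings of a determinant |
| Covariance estimation | An imported inverse-covariance concentration lemma | Azuma's inequality for vectors, proved here |
| Hyper-parameters | Solutions of implicit inequalities | Direct substitution |

Second, the proof gives smaller polynomials. The exploration loop, the bonus formula and the oracles are those of PC-MLP. We change only the values of the hyper-parameters, including the SGD step size.

Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 recalls the algorithm. Section 5 states the theorems. Appendix A proves them using two standard lemmas, which are proved in Appendix B.

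## 2 Related Works

The closest work is Song & Sun (2021). The algorithm and the polynomial guarantee are theirs, as is the Cauchy–Schwarz step that bounds model error by the bonus. Their policy cover comes from PC-PG (Agarwal et al., 2020a), which also supplies their SGD and covariance lemmas. Their MLE bound comes from Agarwal et al. (2020b).

Our tools are familiar. The simulation lemma and the "explore or exploit" alternative go back to Kearns & Singh (2002). Uehara et al. (2022) and Sukhija et al. (2025) derive optimism from a simulation lemma, and we do the same. Determinant potentials and determinant doubling are standard in linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Volume arguments that limit the number of large batches appear in Jiang et al. (2017), Du et al. (2021) and Huang et al. (2022, Lemma 4.2). The two estimation arguments are the usual ones for averaged SGD (Nemirovski et al., 2009) and for MLE (Zhang, 2006). The vector Azuma inequality is due to Pinelis (1994). What we add is the observation that PC-MLP admits a doubling argument, and that this argument needs only constant-probability model fits.

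Better rates are known for other algorithms. Kakade et al. (2020) treat KNRs with optimistic planning. Sukhija et al. (2025) use a reward bonus with calibrated Gaussian process models. Huang & Cheng (2026) obtain near-optimal bounds for low-rank MDPs with finitely many actions. These results do not concern PC-MLP, and we know of no other proof of its guarantee.

## 3 Preliminaries

An episodic MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, initial state $s_0$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown transition $P^\star$. Let $J(\pi;f,P)$ be the expectation of $\sum_{h=0}^{H-1}f(s_h,a_h)$ under policy $\pi$ and transition $P$, and write $J(\pi)=J(\pi;r,P^\star)$. Let $\pi^\star$ maximize $J$ over a given policy class $\Pi$. A policy $\pi$ is *$\epsilon$-optimal* if $J(\pi)\ge J(\pi^\star)-\epsilon$.

**Assumption 1 (Model Realizability).** The learner's model class $\mathcal P$ contains $P^\star$.

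Both model classes use a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. As in the original analysis, $\|\phi(s,a)\|\le1$.

**Kernelized Nonlinear Regulators.** The models are $P(\cdot|s,a)=\mathcal N(W\phi(s,a),\sigma^2I)$ on $\mathbb R^{d_s}$, with known $\sigma$ and $\|W\|_F\le F$. The true parameter is $W^\star$.

**Linear MDPs.** The models are transition densities $P(s'|s,a)=\mu(s')^\top\phi(s,a)$, with $\mu$ in a finite set $\Upsilon$. Each $\mu\in\Upsilon$ satisfies $\|\int g\mu\|\le\sqrt d$ for all $g:\mathcal S\to[-1,1]$. The true parameter is $\mu^\star$.

**Assumption 2 (Planning Oracle).** For a bounded reward $f$ and a transition $P$, the oracle $\mathrm{OP}(\Pi,f,P)$ returns a maximizer of $J(\cdot\,;f,P)$ over $\Pi$.

**Additional Notations.** Let $d^\pi$ be the state-action distribution of $\pi$ under $P^\star$, averaged over the $H$ steps, so that $J(\pi;f,P^\star)=H\,\mathbb E_{d^\pi}f$. We write $\Sigma_\pi=\mathbb E_{d^\pi}\phi\phi^\top$, $\|x\|_A^2=x^\top Ax$ and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. The notation $\widetilde O$ hides constants and polylogarithmic factors in $H$, $d$, $F/\sigma$, $1/\epsilon$ and $1/\delta$.

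## 4 Algorithm Framework

**Algorithm 1 (PC-MLP; Song & Sun, 2021).** Start from any $\pi_1\in\Pi$. For $n=1,\dots,N$:

1. Draw $K$ independent pairs from $d^{\pi_n}$. Let $\widehat\Sigma_{\pi_n}$ be their average of $\phi\phi^\top$, and set $\widehat\Sigma_n=\lambda I+\sum_{i\le n}\widehat\Sigma_{\pi_i}$.
2. Draw $M$ fresh independent triples $(s_i,a_i,s_i')$, with $(s_i,a_i)$ from the cover distribution $\nu_n=\frac1n\sum_{j\le n}d^{\pi_j}$ and $s_i'\sim P^\star(\cdot|s_i,a_i)$. Fit a model $\widehat P_n$ to them.
3. Set $b_n(s,a)=\min\{2c\,\|\phi(s,a)\|_{\widehat\Sigma_n^{-1}},\,H\}$.
4. Set $\pi_{n+1}=\mathrm{OP}(\Pi,r+b_n,\widehat P_n)$.

For linear MDPs, $\widehat P_n$ maximizes the likelihood over $\mathcal P$. For KNRs, it is fitted by projected SGD. With $x_i=\phi(s_i,a_i)$ and $W_1=0$, the iterates and the fitted parameter are
$$
W_{i+1}=\mathrm{Proj}_{\|W\|_F\le F}\big(W_i-\eta\,(W_ix_i-s_i')x_i^\top\big),\qquad \widehat W=\frac1M\sum_{i=1}^MW_i .
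$$
The proof is unchanged if one projects onto the operator-norm ball of radius $F$ instead.

The original analysis shows that the best of $\pi_1,\dots,\pi_N$ is near-optimal. We make the output explicit: $\widehat\pi$ is the policy whose $K$ pairs in Step 1 have the largest average reward. This needs no extra data, so the algorithm uses $N(K+M)$ samples.

## 5 Analysis

Fix $\epsilon\in(0,H)$ and $\delta\in(0,1)$, and use the hyper-parameters listed at the start of Appendix A.

**Theorem 1 (KNRs).** With probability at least $1-\delta$, PC-MLP returns an $\epsilon$-optimal policy. It makes $\widetilde O(d)$ planning calls, and its number of samples is
$$
\widetilde O\left(\frac{H^{12}d^2}{\epsilon^4}\Big(\frac{F^4}{\sigma^4}+\frac{d\,d_sF^2}{\sigma^2}\Big)+\frac{H^6d^2}{\epsilon^2}\right).
$$
In particular, this number is $\mathrm{Poly}(H,1/\epsilon,\ln(1/\delta),d,d_s,F,1/\sigma)$.

**Theorem 2 (Linear MDPs).** With probability at least $1-\delta$, PC-MLP returns an $\epsilon$-optimal policy. It makes $\widetilde O(d)$ planning calls, and its number of samples is
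$$
\widetilde O\left(\frac{H^{12}d^4}{\epsilon^4}+\frac{H^6d^2\ln|\Upsilon|}{\epsilon^2}\right).
$$
In particular, this number is $\mathrm{Poly}(H,1/\epsilon,\ln(1/\delta),d,\ln|\Upsilon|)$.

The two polynomial statements are the main theorems of Song & Sun (2021). Their explicit bounds are, respectively,
$$
\widetilde O\left(\frac{H^{18}d^3d_s^3\,(F^{10}+\sigma^2F^8d_s)}{\sigma^6\epsilon^6}\right)
\qquad\text{and}\qquad
\widetilde O\left(\frac{H^{18}d^6\ln(|\Upsilon|/\delta)}{\epsilon^6}\right).
$$
The remarks at the end of Appendix A make the comparison precise.

The proof takes the bonus scale $c$ to be of order $\epsilon/H^2$. When the model is accurate, a planned policy can be far from optimal only if it collects a substantial bonus. With $c$ this small, the policy must then visit directions so poorly covered that adding it to the cover doubles the determinant. The determinant grows only polynomially in $N$, whereas about half of the $N$ models are accurate. Hence some accurate round produces a good policy.

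## 6 Conclusion

The guarantee of PC-MLP follows from an alternative within a single round, together with a model fit that succeeds half of the time. KNRs and linear MDPs enter the exploration argument through one shared property: their model error is bounded by a supremum of linear functions of the features. Our argument does not bound cumulative regret, which the theorems do not require, and we do not claim that the exponents are optimal.

## Appendix A: Sample Complexity Analysis

Let $L=F/\sigma$ for KNRs and $L=\sqrt d$ for linear MDPs. In both cases set, in this order,
$$
\beta=\frac{\epsilon}{12H^3},\qquad c=H\beta,\qquad \lambda=\min\Big\{\beta,\frac{\beta^2}{L^2}\Big\},
$$
$$
N=\Big\lceil 8d\ln\frac8\lambda+8\ln\frac3\delta\Big\rceil,\qquad K=\Big\lceil\frac{64N}{\lambda^2}\ln\frac4\delta\Big\rceil,\qquad \alpha=\frac{\beta^2}{N}.
$$
For KNRs take $\eta=\alpha/d_s$ and $M=\lceil L^2d_s/\alpha^2\rceil$. For linear MDPs take $M=\lceil 2\ln(2|\Upsilon|)/\alpha\rceil$. The numbers $\beta,\lambda,\alpha,\eta$ are all less than $1$.

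The population covariance of the cover is
$$
\Sigma_n=\lambda I+\sum_{i\le n}\Sigma_{\pi_i}=\lambda I+n\,\mathbb E_{\nu_n}\phi\phi^\top .
$$

### A.1 Model Learning with Probability One Half

For a model $P$ with parameter $W$ or $\mu$, define
$$
\Theta_P=\Big\{\frac{(W-W^\star)^\top u}{2\sigma}:\|u\|\le1\Big\}
\qquad\text{or}\qquad
\Theta_P=\Big\{\frac12\int g\,(\mu-\mu^\star):|g|\le1\Big\}.
$$
Every $\theta\in\Theta_P$ has $\|\theta\|\le L$. Put $e_P(s,a)=\sup_{\theta\in\Theta_P}|\theta^\top\phi(s,a)|$. In both models,
$$
\mathrm{TV}\big(P(\cdot|s,a),P^\star(\cdot|s,a)\big)\le e_P(s,a).\tag{1}
$$
For linear MDPs, (1) is an equality by definition. For KNRs, we use the following consequence of Cauchy–Schwarz, valid for any two densities:
$$
\Big(\int\sqrt{pq}\Big)^2\le\int\min(p,q)\int\max(p,q)=1-\mathrm{TV}(p,q)^2.\tag{2}
$$
Here $e_P=\|(W-W^\star)\phi\|/(2\sigma)$. For the two Gaussians, the left side of (2) equals $\exp(-e_P^2)\ge1-e_P^2$, which gives (1).

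Call round $n$ *accurate* if $\mathbb E_{\nu_n}e_{\widehat P_n}^2\le\alpha$.

**Lemma 3.** Conditionally on everything before its Step 2, each round is accurate with probability at least $1/2$.

*Proof.* All probabilities and expectations below are conditional, so $\nu_n$ is fixed.

*Linear MDPs.* Fix $P\in\mathcal P$ with $\mathbb E_{\nu_n}e_P^2>\alpha$. It can maximize the likelihood only if $\prod_i\sqrt{P(s_i'|s_i,a_i)/P^\star(s_i'|s_i,a_i)}\ge1$. By (2), each factor has mean at most $\mathbb E_{\nu_n}\sqrt{1-e_P^2}\le1-\alpha/2$. By independence and Markov's inequality, $P$ is selected with probability at most $\exp(-M\alpha/2)\le1/(2|\Upsilon|)$. Summing over such $P$ proves the claim.

*KNRs.* Put $\Delta_i=W_i-W^\star$ and $\xi_i=s_i'-W^\star x_i$. The variables $\Delta_i$, $x_i$ and $\xi_i$ are independent. Projection does not increase the distance to $W^\star$, so
$$
\begin{aligned}
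\mathbb E\|\Delta_{i+1}\|_F^2&\le\mathbb E\|\Delta_i-\eta(\Delta_ix_i-\xi_i)x_i^\top\|_F^2\\
&\le\mathbb E\|\Delta_i\|_F^2-(2\eta-\eta^2)\,\mathbb E\|\Delta_ix_i\|^2+\eta^2\sigma^2d_s .
\end{aligned}
$$
Sum over $i$, using $2\eta-\eta^2\ge\eta$ and $\|\Delta_1\|_F\le F$. By convexity of the squared norm,
$$
4\sigma^2\,\mathbb E\big[\mathbb E_{\nu_n}e_{\widehat P_n}^2\big]\le\frac1M\sum_{i=1}^M\mathbb E\|\Delta_ix_i\|^2\le\frac{F^2}{\eta M}+\eta\sigma^2d_s\le2\sigma^2\alpha .
$$
Markov's inequality proves the claim. ∎

From here on, the argument is the same for both models.

### A.2 Optimism and Determinant Doubling

**Lemma 4.** Suppose that round $n<N$ is accurate and $\|\widehat\Sigma_n-\Sigma_n\|_F\le\lambda/2$. Then $\pi_{n+1}$ is $\epsilon/2$-optimal or $\det\Sigma_{n+1}\ge2\det\Sigma_n$.

*Proof.* Since $\Sigma_n\succeq\lambda I$, we have $\frac12\Sigma_n\preceq\widehat\Sigma_n\preceq2\Sigma_n$. Hence every $\theta\in\Theta_{\widehat P_n}$ satisfies
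$$
\|\theta\|_{\widehat\Sigma_n}^2\le2\lambda\|\theta\|^2+2n\,\mathbb E_{\nu_n}(\theta^\top\phi)^2\le2\lambda L^2+2N\alpha\le4\beta^2 .
$$
Let $\tau(s,a)=\mathrm{TV}(\widehat P_n(\cdot|s,a),P^\star(\cdot|s,a))$. By (1) and Cauchy–Schwarz, $\tau\le2\beta\|\phi\|_{\widehat\Sigma_n^{-1}}$. Also $\tau\le1$, so $H\tau\le b_n$ everywhere.

Apply the simulation inequality (Lemma 5) with $R=1$, then the definition of the planner, then Lemma 5 with $R=H+1$:
$$
\begin{aligned}
J(\pi^\star)&\le J(\pi^\star;r+b_n,\widehat P_n)\le J(\pi_{n+1};r+b_n,\widehat P_n)\\
&\le J\big(\pi_{n+1};r+(H+1)b_n,P^\star\big).
\end{aligned}
$$
The last step uses $(H-1)(H+1)\tau\le Hb_n$.

Let $B=\Sigma_n^{-1/2}\Sigma_{\pi_{n+1}}\Sigma_n^{-1/2}$. Then $\mathbb E_{d^{\pi_{n+1}}}\|\phi\|^2_{\widehat\Sigma_n^{-1}}\le2\operatorname{tr}B$, and Jensen's inequality gives
$$
J(\pi^\star)-J(\pi_{n+1})\le H(H+1)\,\mathbb E_{d^{\pi_{n+1}}}b_n\le4H^3\beta\sqrt{2\operatorname{tr}B}\le\frac\epsilon2\sqrt{\operatorname{tr}B}.
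$$
If $\pi_{n+1}$ is not $\epsilon/2$-optimal, then $\operatorname{tr}B>1$. Since $B$ has nonnegative eigenvalues,
$$
\frac{\det\Sigma_{n+1}}{\det\Sigma_n}=\det(I+B)\ge1+\operatorname{tr}B>2 .\qquad∎
$$

### A.3 Concluding the Sample Complexity

*Proof of Theorems 1 and 2.*

**Empirical averages.** For each of the $NK$ pairs drawn in Step 1, regard $(\phi\phi^\top,r)$ as a Euclidean vector of norm at most $\sqrt2$. Subtracting its conditional mean given all earlier draws yields a martingale difference of norm at most $\sqrt8$. By Lemma 6, all partial sums have norm at most $K\lambda/2$, except with probability $2\exp(-K\lambda^2/(64N))\le\delta/2$. Call this good event $\mathcal E$.

On $\mathcal E$, the partial sum at the end of round $n$ gives $\|\widehat\Sigma_n-\Sigma_n\|_F\le\lambda/2$. Subtracting two consecutive such sums shows that the average reward in round $n$ is within $\lambda$ of $J(\pi_n)/H$. Therefore
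$$
J(\widehat\pi)\ge\max_{n\le N}J(\pi_n)-2H\lambda\ge\max_{n\le N}J(\pi_n)-\epsilon/2 .\tag{3}
$$

**Counting doublings.** Let $G$ be the number of accurate rounds among $1,\dots,N-1$. Lemma 3 and successive conditioning give $\mathbb E\,2^{-G}\le(3/4)^{N-1}$.

Suppose that $\mathcal E$ holds and $\widehat\pi$ is not $\epsilon$-optimal. By (3), none of $\pi_1,\dots,\pi_N$ is $\epsilon/2$-optimal. By Lemma 4, each of the $G$ accurate rounds doubles $\det\Sigma_n$, and no round decreases it. Moreover, $\det\Sigma_1\ge\lambda^d$ and $\det\Sigma_N\le(\operatorname{tr}\Sigma_N/d)^d\le(8+N/d)^d$. Hence
$$
2^G\le\Big(\frac{8+N/d}{\lambda}\Big)^d\le\Big(\frac8\lambda\Big)^de^{N/8}.\tag{4}
$$
By the choice of $N$, the right side is at most $\frac\delta3e^{N/4}\le\frac\delta3(4/3)^N$. Markov's inequality for $2^{-G}$ shows that (4) has probability at most $\frac\delta3(4/3)^N(3/4)^{N-1}<\delta/2$. Adding the probability that $\mathcal E$ fails, we conclude that $\widehat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$.

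**Counting samples.** The definitions give
$$
NK=O\Big(N^2\Big(\frac{L^4}{\beta^4}+\frac1{\beta^2}\Big)\ln\frac4\delta\Big),\qquad
NM\le N+\begin{cases}N^3L^2d_s/\beta^4&\text{for KNRs},\\[2pt] 2N^2\ln(2|\Upsilon|)/\beta^2&\text{for linear MDPs}.\end{cases}
$$
Substituting $N=\widetilde O(d)$ and the values of $\beta$ and $L$ gives both theorems. ∎

The next two remarks compare these bounds with the explicit ones in Song & Sun (2021). They are not needed for the proof.

**Remark (Dependence on $\delta$).** Our KNR bound is cubic in $\ln(1/\delta)$, as is theirs. Their linear MDP bound is linear in $\ln(1/\delta)$. To match this, take $N=\lceil8d\ln(8/\lambda)\rceil$ and $M=\lceil2\ln(2N|\Upsilon|/\delta)/\alpha\rceil$, with the same formulas for $K$ and $\alpha$. The calculation in Lemma 3 now gives $G=N-1$ with probability at least $1-\delta/2$. In that case (4) is impossible, since its right side is at most $e^{N/4}<2^{N-1}$. Because $N$ no longer depends on $\delta$, the number of samples is linear in $\ln(|\Upsilon|/\delta)$.

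**Remark (Dependence on $F$ and $\sigma$).** Their KNR bound depends on the units of the state, and their choice of $c$ implicitly uses the normalization $F^2d_s\ge1$. Put $t=L/\beta$ and ignore constants and logarithms. Under this normalization their bound is at least $d^3d_s(t^6+t^4/\beta^2)$. For $t\ge1$, ours is at most $d^3d_s(t^4+t^2/\beta^2)$, which is no larger. For $t<1$, no samples are needed: by (1) and Lemma 5, planning with reward $r$ in any model of $\mathcal P$ loses at most $2H^2\beta\le\epsilon$.

## Appendix B: Auxiliary Lemmas

**Lemma 5 (Simulation; after Kearns & Singh, 2002).** Let $P$ and $Q$ be transitions, let $\tau(s,a)=\mathrm{TV}(P(\cdot|s,a),Q(\cdot|s,a))$, and let $0\le f\le R$. For every policy $\pi$,
$$
J(\pi;f,Q)\le J\big(\pi;f+(H-1)R\,\tau,\,P\big).
$$

*Proof.* Let $V_h$ be the value function of $\pi$ under $(f,Q)$ at step $h$, with $V_H=0$. Since $0\le V_{h+1}\le(H-1)R$, its expectations under $P(\cdot|s,a)$ and $Q(\cdot|s,a)$ differ by at most $(H-1)R\,\tau(s,a)$. Along a trajectory of $\pi$ under $P$, the Bellman equation therefore gives
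$$
\mathbb E\,V_h(s_h)\le\mathbb E\big[f(s_h,a_h)+(H-1)R\,\tau(s_h,a_h)+V_{h+1}(s_{h+1})\big].
$$
Sum over $h=0,\dots,H-1$. ∎

**Lemma 6 (Azuma's inequality for vectors; Pinelis, 1994).** Let $S_0=0,S_1,\dots,S_m$ be a martingale in a Euclidean space with $\|S_{j+1}-S_j\|\le b$. For every $t>0$,
$$
\mathbb P\Big(\max_{j\le m}\|S_j\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2mb^2}\Big).
$$

*Proof.* For $u>0$, the function $y\mapsto\cosh(u\sqrt y)$ is increasing and convex on $[0,\infty)$, by its power series. The variable $\|S_j\|^2+2\langle S_j,S_{j+1}-S_j\rangle+b^2$ is at least $\|S_{j+1}\|^2$. It lies between $(\|S_j\|-b)^2$ and $(\|S_j\|+b)^2$, and its conditional mean is their midpoint. Bounding the convex function by its chord gives
$$
\mathbb E\big[\cosh(u\|S_{j+1}\|)\mid\text{past}\big]\le\cosh(u\|S_j\|)\cosh(ub).
$$
Thus $\mathbb E\cosh(u\|S_m\|)\le\cosh(ub)^m\le e^{mu^2b^2/2}$. Apply this to the martingale stopped when its norm first reaches $t$. Markov's inequality, with $\cosh(ut)\ge e^{ut}/2$ and $u=t/(mb^2)$, gives the bound. ∎
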